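# How Few Nodes Suffice? Sharp Thresholds for the Spatial Fluid Limit of Mass-Action Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks whose nodes perform random walks on a lattice of mesh $1/K$ in the $d$-dimensional unit cube and react by mass action with at most $p$ reactants. The boundary is reflective, all local states are mobile, and the initial populations are Poisson with mean of order $N$ per region. Among scalings with $V=NK^d\to\infty$, we determine exactly those under which every such network converges to its reaction-diffusion equation, on every time interval on which the solution stays bounded. For pairwise interactions in the plane the condition is $V\gg\log K\,\log\log K$. For $d(p-1)>2$ it is $N\gg K^{-2/(p-1)}\log K$. Almost all regions may therefore be empty. For a class containing all mass-conserving networks, the exact conditions are $V\gg\log K$ and $N\gg K^{-2/(p-1)}$, respectively. The gap is caused by rare self-amplifying clusters. We also prove an exponential error bound, and show that its exponent has the right order for an autocatalytic network.

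## 1. Introduction

This paper asks how many nodes a stochastic mobile network needs before it can be replaced by a system of partial differential equations (PDEs). The model is that of Tschaikowski and Tribastone [1], known in chemistry as the reaction-diffusion master equation. Nodes walk between the regions of a lattice of mesh $1/K$ and interact when they share a region. A parameter $N$ sets the typical population of a region.

In [1] the PDE limit is obtained by sending first $N$ and then $K$ to infinity, and for reflective boundaries only linear PDEs are covered. The experiments in [1], however, use $N=1$ and $N=2$. This raises the question of which joint scalings of $N$ and $K$ are admissible. The question is most delicate when $N<1$. A typical region is then empty, reactions take place during rare encounters, and their rates during an encounter are very large.

We answer it for mass-action networks with mobile local states, reflective boundary and Poisson initial populations. The answer depends only on the dimension $d$ and on the largest number $p$ of reactants. The table gives the necessary and sufficient condition for all networks in a class to converge. Here $V=NK^d\to\infty$, and $x\gg y$ means $x/y\to\infty$. A network is *balanced* if its reactions with $p$ reactants do not increase some positively weighted node count.

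| | All networks | Balanced networks |
|---|---|---|
| $d(p-1)=1$ | no further condition | no further condition |
| $d(p-1)=2$ | $V\gg(\log K)^{1/(p-1)}\log\log K$ | $V\gg(\log K)^{1/(p-1)}$ |
| $d(p-1)>2$ | $N\gg K^{-2/(p-1)}\log K$ | $N\gg K^{-2/(p-1)}$ |

For the class of all networks we assume no conservation law, dissipation, monotonicity or reversibility. The Markov chain may be explosive, and convergence holds up to the blow-up time of the PDE. When the condition fails, there is a network whose PDE rests at a stable equilibrium while, along a subsequence, its population doubles in arbitrarily short time with probability tending to one.

The main tool is a supermartingale given by the partition function of disjoint groups of nodes, where each group is weighted by its expected future reactions. It yields exponential concentration without requiring any region to be well populated.

**Paper outline.** Section 2 reviews related work and Section 3 defines the model. Section 4 states the results, Section 5 applies them to examples, and Section 6 concludes. All proofs are in the appendix.

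## 2. Related Work

**Large populations per region.** Building on Kurtz [2], Arnold and Theodosopulu [3] proved a joint limit for one species when $N/K^2\to\infty$. Kotelenez [4] treated $N\to\infty$, and Blount [5] obtained uniform convergence when $N/\log K\to\infty$. Franco and Groisman [6] carried the latter regime up to the blow-up time of a scalar equation. Recent results for systems, such as [7] on heterogeneous first-order networks and [8] on multiscale gene networks, also let $N$ diverge.

**Bounded populations per region.** Hydrodynamic limits at fixed density are known for models with additional structure, such as one-species processes with dominant deaths [9] and certain two-species processes [10]. Blount [11] studied how the limit of a scalar model depends on the density parameter.

**Dilute systems.** Dilute limits are known for particular reactions between Brownian particles, notably annihilation [12, 13, 14] and coagulation [15]. These works identify the scale at which pairwise reactions become limited by diffusion. In the plane it is $V\asymp\log K$ in our notation [15], so the location of our balanced threshold for $p=2$ is expected. Isaacson [16] showed that bimolecular reactions are lost when the mesh is refined at fixed population. The mean-field limits in [17, 18] cover broad classes of networks, but keep a macroscopic interaction range. Unusually early blow-up of the well-mixed reaction $2A\to3A$ is analyzed in [19].

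**Techniques.** Correcting an observable by the solution of a few-body problem is the method of [15]. Absorbing the resulting errors over a short time follows the idea of Khas'minskii's lemma [20]. Partition functions of disjoint subsets, and the induction that controls their ratios, come from the theory of polymer systems [21, 22]. As in [1], a one-step estimate is iterated in the manner of numerical analysis.

**Summary.** Earlier results for local interactions require growing occupancy or special reactions. To our knowledge, neither the limit for arbitrary mass-action networks at vanishing occupancy nor the additional logarithmic factor in its threshold has been established before.

## 3. Mobile Reaction Networks

**Space Model.** Fix $d\ge1$ and $p\ge2$. For $K\ge2$ the regions are the points of $\mathcal R_K=\{0,1/K,\dots,1\}^d$. A node in local state $l\in\{1,\dots,L\}$ jumps to each neighboring region at rate $\mu_lK^2$, where $\mu_l>0$. There are no jumps out of the cube. We write $P_t(x,y)$ for the transition kernel of this walk when $\mu_l=1$. It is symmetric.

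**Stochastic Model.** Let $N>0$ be real and put $V=NK^d$. Let $A_l(t,x)$ be the number of nodes in state $l$ and region $x$ at time $t$. There are $J$ reactions. Reaction $j$ replaces $c_{jl}$ nodes of each state $l$ by $c'_{jl}$ nodes of that state, within one region. Its rate in region $x$ is

$$F_j=\beta_j(x)\,N^{1-|c_j|}\prod_{l}A_l(A_l-1)\cdots(A_l-c_{jl}+1),\qquad |c_j|=\sum_lc_{jl}\le p,$$

where $\beta_j\ge0$ is continuous on $[0,1]^d$. The initial populations are independent Poisson variables with means $N\alpha^0_l(x)$, where $\alpha_l^0\ge0$ is continuous.

A *network* is a choice of $L,J,c_j,c'_j,\beta_j,\mu_l,\alpha^0$, none of which depends on $K$ or $N$. It is *balanced* if there is $\gamma\in(0,1]^L$ such that

$$\gamma\cdot c'_j\le\gamma\cdot c_j\qquad\text{whenever }|c_j|=p.$$

Reactions with fewer than $p$ reactants are unrestricted. Every mass-conserving network is balanced.

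**Example 1 (Epidemic routing).** The reaction $A_1+A_2\to2A_2$ passes a message from a carrier to another node. It is balanced for $p=2$.

**Example 2 (Autocatalysis).** Let $L=1$, $\mu_1=1$, $\alpha^0\equiv1$ and $\kappa\ge1$, and take

$$\emptyset\xrightarrow{\ \kappa\ }pA,\qquad A\xrightarrow{(p+1)\kappa}\emptyset,\qquad pA\xrightarrow{\ \kappa\ }(p+1)A.$$

The labels are the constants $\beta_j$. This network is not balanced.

**PDE Model.** The candidate limit is

$$\partial_t\alpha_l=\mu_l\Delta\alpha_l+f_l(x,\alpha),\qquad f_l(x,\alpha)=\sum_j(c'_{jl}-c_{jl})\beta_j(x)\alpha^{c_j},\tag{1}$$

with zero Neumann conditions and initial value $\alpha^0$. Here $\alpha^{c_j}=\prod_l\alpha_l^{c_{jl}}$. Since $f$ is locally Lipschitz in $\alpha$, there is a unique continuous mild solution on a maximal interval $[0,T_*)$. In Example 2, $f(\alpha)=\kappa(p-(p+1)\alpha+\alpha^p)$. Its solution is the equilibrium $\alpha\equiv1$, which is stable because $f'(1)=-\kappa$.

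## 4. Spatial Reaction-Diffusion Limit

**Space Scaling.** The results are governed by the quantity

$$\nu=\begin{cases}V,&d(p-1)=1,\\ V/(\log K)^{1/(p-1)},&d(p-1)=2,\\ NK^{2/(p-1)},&d(p-1)>2.\end{cases}$$

With $\ell_u=1/K+\sqrt u$, direct integration gives

$$\int_0^1(V\ell_u^d)^{-(p-1)}\,du\asymp\nu^{-(p-1)}.\tag{2}$$

**Illustrating Example.** The following picture is only meant as intuition. In Example 2, place $n$ nodes in one region. After time $u$ they have spread over a distance $\ell_u$, and their density is about $n/(V\ell_u^d)$. By (2), each takes part in about $(n/\nu)^{p-1}$ births before the cluster disperses. Hence $\nu$ is the size at which a cluster amplifies itself. Such a cluster grows from one arrival with probability about $e^{-C\nu}$, and there are about $V$ arrivals. The threshold should therefore be $\nu\asymp\log V$.

### 4.1 Error Bounds

A single region carries little information when $N$ is small, so we observe the network at a resolution $\rho\ge1/K$. Define

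$$a_l(t,x)=\frac1N\sum_yP_{\rho^2}(x,y)A_l(t,y),\qquad \mathrm{err}_\rho(t)=\max_{l,\;x\in\mathcal R_K}|a_l(t,x)-\alpha_l(t,x)|.$$

The average $a_l$ involves about $V\rho^d$ nodes. All errors are taken to be infinite after an explosion of the chain.

**Theorem 1 (Error bound).** *Fix a network, $T<T_*$ and $\varepsilon>0$. There are $c,C,\rho_0>0$ such that, whenever $V\ge1$ and $1/K\le\rho\le\rho_0$,*

$$\mathbb P\Big\{\sup_{t\le T}\mathrm{err}_\rho(t)>\varepsilon\Big\}\le CV^3\exp\big(-c\min\{V\rho^d,\nu\}\big).$$

The term $V\rho^d$ accounts for sampling noise. The next result shows that the term $\nu$ is also needed.

**Theorem 2 (Nucleation).** *Let $d(p-1)\ge2$. There is $C=C(d,p)$ with the following property. Fix $\kappa\ge1$ and $T>0$ in Example 2. If $K$ and $V$ are sufficiently large and $N\le K$, then*

$$\mathbb P\{\text{the total population reaches }2V\text{ by time }T\}\ge1-\exp\Big(-\sqrt V\,e^{-C\kappa^{-1/(p-1)}\nu}\Big).$$

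### 4.2 General PDE Limit

Let $K\to\infty$ and $N=N(K)$. A network *has the PDE limit* if, for all $T<T_*$, all $l$ and all continuous $\varphi$,

$$\sup_{t\le T}\Big|\frac1V\sum_x\varphi(x)A_l(t,x)-\int_{[0,1]^d}\varphi(x)\alpha_l(t,x)\,dx\Big|\to0\quad\text{in probability.}$$

**Theorem 3 (Sharp thresholds).** *Fix $d\ge1$, $p\ge2$ and a scaling with $V\to\infty$. Consider the networks of Section 3.*

*(a) Every network has the PDE limit if and only if $\nu/\log V\to\infty$.*

*(b) Every balanced network has the PDE limit if and only if $\nu\to\infty$.*

This is the table of Section 1. Indeed, $\log V-\log\nu$ is a positive multiple of $\log\log K$ when $d(p-1)=2$, and of $\log K$ when $d(p-1)>2$. Necessity refers to the whole class: an individual network may converge under weaker conditions.

## 5. Case Study

**System Description.** We take $d=2$, as in [1], and consider epidemic routing, the Brusselator and Example 2.

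**Results.** Epidemic routing has the PDE limit as soon as the *total* population is much larger than $\log K$, although there are $(K+1)^2$ regions. Carriers and other nodes may move at different speeds.

The only reaction of the Brusselator with three reactants is $2A_1+A_2\to3A_1$. This network is therefore balanced for $p=3$, and it has the PDE limit whenever $NK\to\infty$.

For Example 2 we obtain the order of the logarithm of the failure probability.

**Corollary 1.** *In Example 2, let $d(p-1)\ge2$ and fix $N$, $\kappa$ and $T>0$. For large $K$, the probability that the population reaches $2V$ by time $T$ lies between $e^{-C\nu}$ and $e^{-c\nu}$, for some $c,C>0$.*

In the plane the exponent has order $K^2/\log K$ for $p=2$ and order $K$ for $p=3$. Both are much smaller than the population.

**Remarks.** The on/off model simulated in [1] has an immobile state and a rate that is not of mass-action type. Our theorems do not cover it, nor do they cover absorbing boundaries.

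## 6. Conclusion

For mobile mass-action networks, the validity of the PDE approximation is controlled by the critical cluster size $\nu$. The class of balanced networks needs $\nu\to\infty$, and the class of all networks needs $\nu\gg\log V$. Both conditions allow the population per region to vanish. It remains open to find the exact threshold of each individual network, including its leading constant.

## Appendix A. Proofs

Constants $c,C>0$ may change from line to line and never depend on $K$, $N$ or $\rho$. The supremum norm is $\|\cdot\|$. We put

$$b=\max\{1,|c'_1|,\dots,|c'_J|\},\qquad k_\lambda(z)=\lambda(\lambda+|z|)^{-d-1}.$$

### A.1 Random Walk Estimates

**Lemma 1.** *The following hold for $u$ in a bounded interval and $x,y\in\mathcal R_K$.*

1. $P_u(x,y)\le CK^{-d}k_{\ell_u}(x-y)\,(1+|x-y|/\ell_u)^{-d-1}$.
2. $P_u(x,y)\ge c(K\sqrt u)^{-d}$ *if $u\ge K^{-2}$ and $|x-y|\le2\sqrt u$.*
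3. $\sum_yP_u(x,y)|x-y|^2\le2du$, *and* $|P_ug(x)-P_ug(y)|\le C\|g\|\,|x-y|/\sqrt u$.
4. *If $\lambda\ge1/K$, then* $\sum_yk_\lambda(y-x)\le CK^d$ *and* $P_uk_\lambda(\cdot-x)\le Ck_{\lambda+\sqrt u}(\cdot-x)$.
5. *If every ball of radius $r$ contains at most $n$ of the points $x_i$, then* $\sum_ik_\lambda(x_i-y)\le Cn(r^{-d}+\lambda^{-d})$.

*Moreover, as $K\to\infty$, $P_ug$ converges to the Neumann heat flow $e^{u\Delta}g$, uniformly in the region, in $u$, and in $g$ from a compact subset of $C([0,1]^d)$.*

*Proof.* We use the standard estimates for the walk on $K^{-1}\mathbb Z^d$ (see [23]). Its kernel is at most $C(K\ell_u)^{-d}e^{-c|x-y|/\ell_u}$, and it satisfies parts 2 and 3 and the invariance principle.

Our walk is its image under folding at $-1/(2K)$ and $1+1/(2K)$ in each coordinate. Folding does not increase distances, and a region has boundedly many preimages in each unit cube. Summing over preimages gives parts 1–3 and the last assertion.

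For $\lambda\ge1/K$, the function $k_\lambda$ varies by a bounded factor on each lattice cell, so sums can be bounded by integrals. It is also comparable to the Poisson kernel of the half-space, and these kernels form a convolution semigroup in $\lambda$. Together with part 1, this gives part 4.

Part 5 follows by comparison with an integral if $\lambda\ge r$, and from $k_\lambda\le(r/\lambda)^dk_r$ otherwise. ∎

### A.2 The Supermartingale

A *configuration* $\eta$ is a finite set of nodes $i$, with regions $x_i$ and local states $l_i$. We write $\eta_t$ for the configuration at time $t$, and $\mathcal M$ for the generator of migration alone. Let $\pi_i(u,y)=P_{\mu_{l_i}u}(x_i,y)$. If $S\subset\eta$ has exactly $c_{jl}$ nodes of each state $l$, put

$$q_j(S,u,y)=\beta_j(y)N^{1-|c_j|}\prod_lc_{jl}!\,\prod_{i\in S}\pi_i(u,y).$$

Otherwise put $q_j=0$. Reaction $j$ replaces $S$ by a set $S'$ of new nodes in region $y$ at rate $q_j(S,0,y)$. This includes arrivals, for which $S=\emptyset$.

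Define

$$D_u(\eta)=1+\frac1{V\ell_u^d}+\frac1V\max_y\sum_{i\in\eta}k_{\ell_u}(x_i-y).$$

Adding at most $b$ nodes changes $D_u$ by a bounded factor. Lemma 1(1) gives $N^{-1}\sum_i\pi_i(u,y)\le CD_u$, and hence

$$\sum_{S\ni i}q_j(S,u,y)\le C\pi_i(u,y)\,D_u^{|c_j|-1}.\tag{3}$$

Fix times $t_0\le t$. Let $w_s(y,l)$ be continuously differentiable and $\phi_{j,s}(y)$ continuous in $s\in[t_0,t]$. Write $w_s(i)=w_s(x_i,l_i)$ and set

$$U_s(S)=\int_s^t\sum_{j,y}q_j(S,r-s,y)\,\phi_{j,r}(y)\,dr.$$

Let $W_s(\{i\})=w_s(i)+U_s(\{i\})$, and let $W_s(S)=U_s(S)$ for $|S|\ge2$. These weights vanish for $|S|>p$. Define

$$Z_s(\eta)=\sum_{\mathcal F}\prod_{S\in\mathcal F}W_s(S),\qquad\Psi_s(\eta)=e^{U_s(\emptyset)}Z_s(\eta).$$

The sum runs over all families $\mathcal F$ of pairwise disjoint nonempty subsets of $\eta$, including the empty family. Sorting the families by the set that contains $i$ gives

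$$Z_s(\eta)=Z_s(\eta-i)+\sum_{S\ni i}W_s(S)Z_s(\eta-S).\tag{4}$$

Given a set $\mathcal G$ of configurations, let $\mathcal G^+$ consist of those obtained from a member of $\mathcal G$ by deleting any nodes and adding at most $b$.

**Lemma 2.** *Let the configurations in $\mathcal G$ have bounded size. Suppose that for $s\in[t_0,t]$ we have $(\partial_s+\mathcal M)w_s\le0$ and $Z_s>0$ on $\mathcal G^+$. Suppose also that every reaction $(j,S,y)$ that is possible in some $\eta\in\mathcal G$ satisfies*

$$Z_s(\eta-S+S')-Z_s(\eta)\le\phi_{j,s}(y)\,Z_s(\eta-S).\tag{5}$$

*Then $\Psi_s(\eta_s)$, started in $\mathcal G$ at time $t_0$ and stopped no later than the exit from $\mathcal G$, is a positive supermartingale.*

*Proof.* The backward equation gives

$$(\partial_s+\mathcal M)U_s(S)=-\sum_{j,y}q_j(S,0,y)\phi_{j,s}(y).$$

Each node occurs in at most one factor of each term of $Z_s$. The product rule therefore holds exactly for $\partial_s+\mathcal M$, and

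$$(\partial_s+\mathcal M)\Psi_s(\eta)\le-e^{U_s(\emptyset)}\sum_{S\subset\eta}\sum_{j,y}q_j(S,0,y)\phi_{j,s}(y)Z_s(\eta-S).$$

By (5), the reaction part of the generator contributes at most the negative of the right-hand side. The stopped chain has finitely many states, all in $\mathcal G^+$, so Dynkin's formula applies. ∎

### A.3 The Error Bound

Fix $T<T_*$ and $\varepsilon\in(0,1)$. Put $m=V\rho^d$ and

$$\sigma=\inf\{t\le T:\mathrm{err}_\rho(t)>\varepsilon\},\qquad\Gamma(\eta)=\int_0^{\rho^2}D_u(\eta)^{p-1}du,$$

with $\inf\emptyset=\infty$. By Lemma 1(2), there is $C_*$ such that, at times $t\le T$ with $t<\sigma$, every ball of radius $\rho$ contains at most $C_*m$ nodes. Call configurations with this property *sparse*. If $m\ge1$, Lemma 1(5) shows that they satisfy

$$D_u\le C\big(1+m/(V\ell_u^d)\big),\qquad\text{and so } D_u\le C\text{ for }u\ge\rho^2.\tag{6}$$

**Proposition 1.** *There are $\delta,\rho_0,c,C>0$ such that, with $\sigma'=\inf\{t:\Gamma(\eta_t)>\delta^2\}$,*

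$$\mathbb P\{\sigma\le T\wedge\sigma'\}\le C\rho^{-d-2}e^{-cm}\qquad\text{for }1/K\le\rho\le\rho_0.$$

*Proof.* We choose $\delta$ small with $T/\delta$ an integer, and then $\rho_0$ small in terms of $\delta$. This makes $K\ge1/\rho_0$ large. We may assume $m\ge\delta^{-2}$, since otherwise the claim is trivial. Within this proof, constants do not depend on $\delta$ unless indicated.

Let $\omega\ge\sqrt\delta$ bound the change in the functions $\alpha_l(t,\cdot)$ and $f_l(\cdot,\alpha(t,\cdot))$, $t\le T$, under each of the following operations: a time shift of at most $\delta$, and an application of $P_u$ or $e^{u\Delta}$ with $u\le(1+\max_l\mu_l)\delta$. By uniform continuity and Lemma 1(3), we can take $\omega\to0$ as $\delta\to0$, uniformly in $K$.

Let $\mathcal G$ be the set of sparse configurations with $\Gamma\le\delta^2$, and let $\zeta=\sigma\wedge\sigma'\wedge T$. By (6),

$$\int_0^hD_u^{p-1}du\le C(h+\delta^2)\qquad\text{on }\mathcal G^+.\tag{7}$$

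*Step 1: weights.* Fix $t_0\in\{0,\delta,\dots,T-\delta\}$, a time $t\in[t_0,t_0+\delta]$, a region $x$, a state $l$ and a sign. Set

$$w_s(y,l')=\pm\delta^2\,\mathbf 1_{\{l'=l\}}(K\rho)^dP_{\rho^2+\mu_l(t-s)}(x,y),\qquad g_s(y)=\delta^2\rho^dk_{\rho+\sqrt{t-s}}(y-x),$$

$$\phi_{j,s}(y)=(c'_{jl}-c_{jl})\,w_s(y,l)+\sqrt\delta\,g_s(y).$$

Then $(\partial_s+\mathcal M)w_s=0$. For $s\le r\le t$, all states $l'$ and all configurations in $\mathcal G^+$, Lemma 1 gives

$$|w_s|+|\phi_{j,s}|\le Cg_s\le C\delta^2,\qquad P_{\mu_{l'}(r-s)}g_r\le Cg_s,\qquad\sum_ig_s(x_i)+N\sum_yg_s(y)\le C\delta^2m.\tag{8}$$

Combining (3), (7) and (8), for $s+h\le t$ we obtain

$$\int_s^{s+h}\sum_{S\ni i}\sum_{j,y}q_j(S,r-s,y)|\phi_{j,r}(y)|\,dr\le C(h+\delta^2)g_s(x_i).\tag{9}$$

Summing over $i$ and adding the term $S=\emptyset$ gives

$$\int_s^{s+h}\sum_{S\subset\eta}\sum_{j,y}q_j(S,r-s,y)|\phi_{j,r}(y)|\,dr\le C(h+\delta^2)\delta^2m.\tag{10}$$

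*Step 2: the supermartingale property.* By (8) and (9), on $\mathcal G^+$ we have

$$\sum_{S\ni i}|W_s(S)|\le C_1g_s(x_i)\le z:=C_1\delta^2.$$

Take $\delta$ so small that $z\le1/(8p)$. We claim that $Z_s(\eta)>0$ and $|Z_s(\eta)/Z_s(\eta-i)-1|\le2z$ on $\mathcal G^+$.

Suppose that this holds for all smaller configurations. For $S\ni i$ with $|S|\le p$, the quotient $Z_s(\eta-S)/Z_s(\eta-i)$ is a product of at most $p-1$ inverse ratios. It is therefore within $4pz\le1/2$ of one. Now (4) proves the claim, and more precisely

$$\frac{Z_s(\eta)}{Z_s(\eta-i)}=1+\sum_{S\ni i}W_s(S)+O(\delta^2g_s(x_i))=1+w_s(i)+O(\delta g_s(x_i)).\tag{11}$$

Add the nodes of $S'$, or those of $S$, to $\eta-S$ one at a time. All of them lie in region $y$, so (11) yields

$$\frac{Z_s(\eta-S+S')-Z_s(\eta)}{Z_s(\eta-S)}=(c'_{jl}-c_{jl})w_s(y,l)+O(\delta g_s(y)).$$

For small $\delta$ this is at most $\phi_{j,s}(y)$, so Lemma 2 applies. Put $Y_s=(\delta^2m)^{-1}\log\Psi_s(\eta_s)$. By the maximal inequality, outside an event of probability at most $e^{-\delta^4m}$, either $\zeta\le t_0$ or

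$$Y_s\le Y_{t_0}+\delta^2\qquad\text{for all }s\in[t_0,t\wedge\zeta].\tag{12}$$

*Step 3: the two sides of (12).* Take logarithms in the first equality of (11), and add the nodes one at a time. With (8), this gives

$$\log\Psi_s(\eta)=\sum_iw_s(i)+\sum_{S\subset\eta}U_s(S)+O(\delta^4m).\tag{13}$$

For $\eta=\eta_s$ the first sum equals $\pm\delta^2m\,P_{\mu_l(t-s)}a_l(s)(x)$.

On $\mathcal G^+$ we have $N^{-1}P_{\rho^2/2}A_l\le C$. By Lemma 1(3), $a_l$ therefore has Lipschitz constant $C/\rho$. Using (10), we conclude that

$$Y_s=\pm a_l(s,x')+O(\delta^2)\qquad\text{if }0\le t-s\le\delta^4\rho^2\text{ and }|x-x'|\le\delta^2\rho.\tag{14}$$

We next evaluate $Y_{t_0}$. By (10), lags $u=r-t_0\le\delta^2$ contribute $O(\delta^4m)$ to the second sum in (13). For $u\ge\delta^2$ and small $\rho_0$, we have

$$v_{l'}(y):=\frac1N\sum_{i:\,l_i=l'}\pi_i(u,y)=P_{\mu_{l'}u-\rho^2}\,a_{l'}(t_0)(y)=\alpha_{l'}(t_0,y)+O(\mathrm{err}_\rho(t_0)+\omega).$$

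Moreover, $\pi_i(u,y)/N\le C/m\le C\delta^2$. The quantity $N^{-1}\sum_Sq_j(S,u,y)$ is the expansion of $\beta_j(y)v(y)^{c_j}$ without the terms in which a node is repeated. Those terms total $O(\delta^2)$. Hence

$$\frac1N\sum_Sq_j(S,u,y)=\beta_j(y)\alpha(t_0,y)^{c_j}+O(\mathrm{err}_\rho(t_0)+\omega).$$

Multiply by $N\phi_{j,r}(y)$, sum over $j$ and $y$ using (8), and integrate over $r$. With $h=t-t_0$, we obtain

$$Y_{t_0}=\pm\big[P_{\mu_lh}a_l(t_0)(x)+hf_l(x,\alpha(t_0,x))\big]+O(\delta\,\mathrm{err}_\rho(t_0)+\delta\omega).\tag{15}$$

The mild form of (1) and the last assertion of Lemma 1 give, for small $\rho_0$,

$$\alpha_l(t,x)=P_{\mu_lh}\alpha_l(t_0)(x)+hf_l(x,\alpha(t_0,x))+O(\delta\omega).\tag{16}$$

*Step 4: iteration.* Let $t$ run over a grid of spacing at most $\delta^4\rho^2$ that contains the multiples of $\delta$. Let $x$ run over a $\delta^2\rho$-net of $\mathcal R_K$. Counting states and signs, at most $C_\delta\rho^{-d-2}$ choices are needed.

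Suppose that (12) holds for all of them. For small $\rho_0$, the function $\alpha$ varies by at most $\delta^2$ between the points compared in (14). Since $P_u$ is a contraction, (14)–(16) give

$$\mathrm{err}_\rho(s)\le(1+C\delta)\,\mathrm{err}_\rho(t_0)+C\delta\omega\qquad\text{for }t_0\le s\le(t_0+\delta)\wedge\zeta.$$

It follows that $\mathrm{err}_\rho(s)\le C(\mathrm{err}_\rho(0)+\omega)$ for all $s\le\zeta$.

It remains to treat time zero. Each $a_l(0,x)$ has bounded mean and is a sum of independent Poisson variables with coefficients at most $C/m$. By Chernoff's bound, outside an event of probability $C_\delta\rho^{-d}e^{-c\delta^4m}$, all these variables on the net are within $\delta^2$ of their means, and all balls of radius $\rho$ contain at most $Cm$ nodes. The Lipschitz bound of Step 3 then gives $\mathrm{err}_\rho(0)\le C\omega$.

For small $\delta$ we have thus shown that $\mathrm{err}_\rho<\varepsilon$ on $[0,\zeta]$. By right continuity, this excludes $\sigma\le T\wedge\sigma'$. A union bound over the exceptional events completes the proof. ∎

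**Proof of Theorem 1.** We may assume $\varepsilon<1$. Suppose first that $m\le c_*\nu$, where $c_*$ is a small constant. If $m<1$, the bound is trivial. Otherwise (2) and (6) show that sparse configurations satisfy

$$\Gamma\le C\big(\rho^2+(m/\nu)^{p-1}\big)\le\delta^2,$$

provided that $c_*$ and $\rho_0$ are small. Hence $\sigma\le T$ implies $\sigma\le\sigma'$. Proposition 1 gives the claim, because $\rho^{-d-2}\le(V/m)^3\le V^3$.

If $m>c_*\nu$, define $\rho'<\rho$ by $V\rho'^d=c_*\nu$. The ratio $\nu/N$ depends only on $K$ and tends to infinity, so $\rho'\ge1/K$ for small $\rho_0$. Also

$$\mathrm{err}_\rho(t)\le\mathrm{err}_{\rho'}(t)+\|P_{\rho^2-\rho'^2}\alpha(t)-\alpha(t)\|\le\mathrm{err}_{\rho'}(t)+\varepsilon/2.$$

It suffices to apply the first case to $\rho'$, with all constants chosen for $\varepsilon/2$. ∎

### A.4 Nucleation

**Proof of Theorem 2.** Constants in this proof depend only on $d$ and $p$. Put $\nu_\kappa=\kappa^{-1/(p-1)}\nu$, and note that $\nu_\kappa\le V\le K^{d+1}$.

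Multiply lengths by $K$ and times by $K^2$. Nodes then jump to each neighbor at rate one. Every ordered $p$-tuple of distinct nodes in one region produces a child at rate $\theta=\kappa N^{1-p}K^{-2}$, and the parents remain. For large $K$, each node dies at rate at most $1/(2K)$.

The *colony* of an arrival consists of its $p$ nodes and, recursively, the children of tuples lying entirely in the colony. Other nodes do not affect a colony. We may therefore construct the colonies independently and add the remaining nodes afterwards. If the whole chain explodes, its population has already reached $2V$.

We shall show that a colony started in any region reaches $2V$ nodes within rescaled time $K$ with probability at least

$$V^{-1/4}e^{-C\nu_\kappa}.\tag{17}$$

This proves the theorem. Indeed, the number of arrivals up to the original time $T/2$ is Poisson with mean at least $VT/2\ge V^{3/4}$, and rescaled time $K$ corresponds to original time $1/K\le T/2$.

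*Case $d(p-1)>2$.* Here $\theta=\nu_\kappa^{1-p}$. Discard nodes when they leave the starting region. The number $n$ of remaining nodes is a birth-death chain. For $n\ge p$, its birth rate is at least $c\theta n^p$, and its loss rate lies in $[n,(2d+1)n]$. Choose an integer $M$ with $p\le M\le C(1+\nu_\kappa)$ such that the ratio of these rates is at least $3(n/M)^{p-1}$.

For $p\le n<M$, the next transition is a birth and occurs within time $1/n$ with probability at least $\frac38(n/M)^{p-1}$. The chain thus reaches $M$ within time $\log M\le K/2$ with probability at least

$$(3/8)^M(M!/M^M)^{p-1}\ge e^{-CM}.$$

If $M\ge2V$, we are done. Otherwise, at levels $n\ge M$ each step is upward with probability at least $3/4$. The chain falls below $M$ with probability at most $1/3$, and until then it visits each level at most twice on average. The mean time until it falls below $M$ or reaches $2V$ is therefore at most $2\log(2V)=o(K)$. So it reaches $2V$ within a further time $K/2$ with probability at least $1/2$. This gives (17).

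*Case $d(p-1)=2$.* Here $\theta\log K=\nu_\kappa^{1-p}$. We let the colony grow in stages around its starting region $x_0$.

Suppose that a stage begins with $n\ge p$ nodes within distance $\sqrt s$ of $x_0$, where $1\le s<se^\lambda\le K$. Measure time from the beginning of the stage. For an ordered $p$-tuple of these nodes, consider the times $u\in[s,se^\lambda]$ at which its members are alive and share a region within distance $\sqrt u$ of $x_0$.

By Lemma 1(2), this event has probability at least $c/u$. By Lemma 1(1), $p$ walks with any starting points share a region after time $u\le K$ with probability at most $C/(1+u)$. The total length of the times considered therefore has mean of order $\lambda$. By the Markov property, its second moment is at most $C\lambda\log K$.

Let $\Lambda$ be the sum of these lengths over all tuples. Then $\mathbb E\Lambda\ge cn^p\lambda$, and Cauchy–Schwarz gives $\mathbb E\Lambda^2\le Cn^{2p}\lambda\log K$. By the Paley–Zygmund inequality,

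$$\mathbb P\{\Lambda\ge cn^p\lambda\}\ge c\lambda/\log K.\tag{18}$$

Given the paths of the parents, the children born at these times form a Poisson process of total mean $\theta\Lambda$. For a suitable $C_0\ge2$, each child is, independently and with probability at least $1/2$, alive and within distance $\sqrt{C_0se^\lambda}$ of $x_0$ at time $se^\lambda$. On the event in (18), the number of such children thus dominates a Poisson variable of mean $c_0\theta n^p\lambda$.

Choose $M$ with $p\le M\le C(1+\nu_\kappa)$ and $c_0\theta\log K\ge8M^{1-p}$. For $i\in\mathbb Z$ put

$$\lambda_i=\frac{\log K}{8(1+i^2)},\qquad y_i=\begin{cases}\exp(-2^{|i|}),&i<0,\\ \exp(4(3/2)^i),&i\ge0,\end{cases}\qquad n_i=\max\{p,\lceil My_i\rceil\}.$$

Let $i_-$ be the largest negative index with $My_i\le1$, and let $i_+$ be the smallest index with $y_i\ge2V$. Then $n_{i_-}=p$, $2^{|i_-|}\le2+2\log M$ and $i_+-i_-\le C\log\log V$.

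Set $s_{i_-}=1$ and $s_{i+1}=C_0s_ie^{\lambda_i}$. For $i_-\le i<i_+$, stage $i$ uses the parameters $(n_i,s_i,\lambda_i)$. It succeeds if it yields $n_{i+1}$ children as above, and these begin the next stage. Since $\sum_i\lambda_i\le\frac12\log K$, the total duration is at most $s_{i_+}\le(\log V)^C\sqrt K\le K$.

The Poisson mean in stage $i$ is at least $\xi_i=My_i^p/(1+i^2)$. For $i\ge0$ we have $\xi_i\ge4My_{i+1}\ge2n_{i+1}$, so the Poisson variable reaches $n_{i+1}$ with probability at least $1/2$. For $i<0$ this probability is at least

$$e^{-\xi_i}(\xi_i/n_{i+1})^{n_{i+1}}\ge\exp(-C2^{|i|}n_{i+1}).$$

Furthermore,

$$\sum_{i_-\le i<0}2^{|i|}n_{i+1}\le\sum_{i_-\le i<0}2^{|i|}(p+My_{i+1})\le CM.$$

Including the factors $c/(1+i^2)$ from (18), all stages succeed with probability at least $\exp(-CM-C(\log\log V)^2)$. This gives (17) for large $V$. ∎

### A.5 Balanced Networks

Consider a balanced network and a sequence of scalings with $\nu\to\infty$ and $\nu\le(\log V)^2$. Then $d(p-1)\ge2$, and $V\le K^{d-1/(p-1)}$ for large $K$. Put

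$$\vartheta=\frac1{dp(b+2p)},\qquad\rho_1=V^{-(1+\vartheta)/d},\qquad m=V\rho^d=(\log V)^2.$$

For large $K$ we have $1/K\le\rho_1\le\rho$, and $\rho\to0$. Keep $\sigma$ and $\Gamma$ from A.3. For a fixed integer $n$, let $\sigma_1$ be the first time at which some ball of radius $\rho_1$ contains more than $n$ nodes. Let $\mathcal G$ now be the set of sparse configurations with no such ball.

Lemma 1(5), (2) and (6) give, uniformly on $\mathcal G^+$,

$$\int_0^{\rho_1^2}D_u^{p-1}du\le C_n(\rho_1^2+\nu^{1-p})=o(1),\qquad D_u\le\begin{cases}CV^{2\vartheta},&u\ge\rho_1^2,\\ C,&u\ge\rho^2.\end{cases}\tag{19}$$

The choice of $\vartheta$ ensures that

$$V^{b\vartheta}\rho_1^{2/(p-1)}\to0,\qquad V^{(b+2p)\vartheta}\rho^2\to0.\tag{20}$$

In particular, $\Gamma=o(1)$ uniformly on $\mathcal G$.

**Proposition 2.** *If $n$ is a sufficiently large constant, then $\mathbb P\{\sigma_1\le T\wedge\sigma\}\to0$.*

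*Proof.* For $z,\tau\ge0$ write $[z]_\tau=(1+z)^\tau-1$. For fixed $\tau>0$ this is comparable to $\min\{1,z\}(1+z)^\tau$. Abbreviate $\gamma_{l_i}$ to $\gamma_i$.

*Step 1: weights.* Let $h\le1/4$ be a small constant, chosen below. Fix $t\le T$ and a region $x$, and let $t_0=\max\{0,t-h\}$. Put

$$\chi=\frac{d\vartheta}{2(1+\vartheta)},\qquad\lambda_s=\rho_1+\sqrt{t-s},\qquad g_s(y)=V^{-1}\lambda_s^{\chi}\,k_{\lambda_s}(y-x).$$

Then $\|g_s\|\le V^{\vartheta/2}$, and $\|g_s\|\le1$ if $t-s\ge\rho^2$. Lemma 1(4) gives $N\sum_yg_s(y)\le C$ and

$$P_{\mu_l(r-s)}g_r\le C(\lambda_r/\lambda_s)^\chi g_s\qquad(s\le r\le t).\tag{21}$$

Define

$$G_s^l=P_{\mu_l(t-s)}g_t+\int_s^t\lambda_r^{-2}P_{\mu_l(r-s)}g_r\,dr.$$

We claim that $cg_s\le G^l_s\le Cg_s$. The upper bound follows from (21) and $\int_s^t\lambda_r^{\chi-2}dr\le C\lambda_s^\chi$.

For the lower bound, Lemma 1(3) shows that $P_{\mu_l(r-s)}g_r\ge cg_s$ whenever $\lambda_r\ge\lambda_s/2$. If $t-s\le\rho_1^2$, apply this to the first term of $G^l_s$. Otherwise apply it to the integral over $r\le(s+t)/2$.

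Set

$$w_s(y,l)=[G_s^l(y)]_{\gamma_l},\qquad\phi_{j,s}(y)=B\,[g_s(y)]_{\gamma\cdot c_j'},$$

where $B$ is a constant chosen below. We have $(\partial_s+\mathcal M)G^l_s\le0$, and $z\mapsto[z]_{\gamma_l}$ is increasing and concave. Hence $(\partial_s+\mathcal M)w_s\le0$. All weights are nonnegative, so $Z_s\ge1$ and

$$Z_s(\eta)\ge Z_s(\eta-S)\prod_{i\in S}(1+w_s(i)).\tag{22}$$

*Step 2: the key estimate.* We show that on $\mathcal G^+$,

$$\sum_{S\ni i}U_s(S)\prod_{i'\in S-i}(1+w_s(i'))^{-1}\le B\,(Ch+o(1))\,[g_s(x_i)]_{\gamma_i}.\tag{23}$$

Write $u=r-s$. Jensen's inequality and (21) give

$$\sum_y\pi_i(u,y)[g_r(y)]_{\gamma_i}\le C[g_s(x_i)]_{\gamma_i}.\tag{24}$$

First consider the terms with $|c_j|=p$ and $u\le\rho_1^2$. Since the network is balanced,

$$[g_r(y)]_{\gamma\cdot c'_j}\le C[g_r(y)]_{\gamma_i}\prod_{i'\in S-i}(1+g_r(y))^{\gamma_{i'}}.$$

In this range $\lambda_s/2\le\lambda_r\le\lambda_s$ and $\ell_u\le2\lambda_s$. It follows that

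$$\frac{(1+g_r(y))^{\gamma_{i'}}}{1+w_s(i')}\le C\big(1+|y-x_{i'}|/\ell_u\big)^{d+1}.$$

The extra decay in Lemma 1(1) absorbs this factor, so the sum over the other nodes of $S$ is bounded as in (3). By (24) and (19), these terms contribute at most

$$CB[g_s(x_i)]_{\gamma_i}\int_0^{\rho_1^2}D_u^{p-1}du=B\,o(1)\,[g_s(x_i)]_{\gamma_i}.$$

For all other terms, use $[g_r]_{\gamma\cdot c'_j}\le C(1+\|g_r\|)^b[g_r]_{\gamma_i}$ and drop the denominators in (23). By (3) and (24), it remains to integrate $(1+\|g_r\|)^bD_u^{|c_j|-1}$. There are two ranges.

- If $u\le\rho_1^2$ and $|c_j|<p$, Hölder's inequality and (19) bound the integral by $CV^{b\vartheta}\rho_1^{2/(p-1)}$.
- If $u>\rho_1^2$, the integrand is bounded by $C$ outside a set of length $2\rho^2$. On that set it is at most $CV^{(b+2p)\vartheta}$.

By (20), the total is at most $Ch+o(1)$. This proves (23).

*Step 3: the supermartingale property.* Choose $C_2\ge1$, independent of $B$ and $h$, with $w_s(y,l)\le(C_2-1)[g_s(y)]_{\gamma_l}$. Put $B=C_2^b$. Then choose $h$ so that the factor $B(Ch+o(1))$ in (23) is at most one for large $K$. By (4), (22) and (23),

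$$1\le Z_s(\eta)/Z_s(\eta-i)\le1+C_2[g_s(x_i)]_{\gamma_i}\qquad\text{on }\mathcal G^+.\tag{25}$$

Adding the nodes of $S'$ one at a time and expanding the product gives

$$\frac{Z_s(\eta-S+S')}{Z_s(\eta-S)}\le1+C_2^b[g_s(y)]_{\gamma\cdot c'_j}=1+\phi_{j,s}(y).$$

Since $Z_s(\eta)\ge Z_s(\eta-S)$, condition (5) holds and Lemma 2 applies.

*Step 4: conclusion.* By (20),

$$U_{t_0}(\emptyset)\le C\int_{t_0}^t(1+\|g_r\|)^b\,dr\le C.$$

By (25), on $\mathcal G$ we have $Z_{t_0}\le\prod_i(1+C_2g_{t_0}(x_i))$. If $t_0>0$, then $\lambda_{t_0}\ge\rho$, and sparsity bounds this product by a constant. If $t_0=0$, its expectation under the Poisson initial law is at most $\exp(CN\sum_yg_0(y))\le C$. In both cases,

$$\mathbb E\big[\Psi_{t_0}(\eta_{t_0});\ t_0<\sigma\wedge\sigma_1\big]\le C.$$

Let $(t,x)$ run over a grid with time spacing at most $\rho_1^2$, including $t=T$, and with a $\rho_1$-net in space. At most $C\rho_1^{-d-2}\le CV^6$ points are needed.

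Suppose that $0<\sigma_1\le T\wedge\sigma$. Then some grid point satisfies $t_0<\sigma_1\le t\le\sigma_1+\rho_1^2$ and has more than $n$ nodes within distance $3\rho_1$ of $x$ at time $\sigma_1$. At each of these nodes $g_{\sigma_1}\ge cV^{\vartheta/2}$. With $\gamma_*=\min_l\gamma_l$, inequality (22) gives

$$\Psi_{\sigma_1}(\eta_{\sigma_1})\ge(cV^{\gamma_*\vartheta/2})^n.$$

By the maximal inequality and a union bound, this event has probability at most $C_nV^{6-n\gamma_*\vartheta/2}$. Finally, the Poisson initial law gives $\mathbb P\{\sigma_1=0\}\le C_n\rho_1^{-d}V^{-n\vartheta}$. Both bounds tend to zero if $n$ is large. ∎

### A.6 The Thresholds

**Proof of Theorem 3.** *Sufficiency.* By the symmetry of $P_{\rho^2}$,

$$\frac1V\sum_x\varphi A_l=K^{-d}\sum_x\varphi\,a_l+\frac1V\sum_x(\varphi-P_{\rho^2}\varphi)A_l,\qquad\frac1V\sum_xA_l=K^{-d}\sum_xa_l.$$

The PDE limit therefore follows if $\sup_{t\le T}\mathrm{err}_\rho(t)\to0$ in probability for some choice of $\rho\to0$.

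If $\nu/\log V\to\infty$, apply Theorem 1 with $\rho=\max\{1/K,V^{-1/(2d)}\}$. This proves sufficiency in (a). It also covers the part of the sequence in (b) on which $\nu>(\log V)^2$.

On the remaining part, use the parameters of A.5. Since $\Gamma=o(1)$ on $\mathcal G$, for large $K$ we have

$$\{\sigma\le T\}\subset\{\sigma\le T\wedge\sigma'\}\cup\{\sigma_1\le T\wedge\sigma\}.$$

Both events on the right have vanishing probability, by Proposition 1 with $m=(\log V)^2$ and by Proposition 2.

*Necessity in (a).* Suppose that $\nu\le B\log V$ along a subsequence. Then $d(p-1)\ge2$, and eventually $N\le K$. Choose $\kappa$ in Theorem 2 so that $C\kappa^{-1/(p-1)}B\le1/4$. For every $T>0$, the population of Example 2 then reaches $2V$ by time $T$ with probability at least $1-\exp(-V^{1/4})$, for large $K$ in the subsequence. Since $\alpha\equiv1$, the PDE limit fails for $\varphi\equiv1$.

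*Necessity in (b).* Suppose that $\nu\le B$ along a subsequence, so that again $d(p-1)\ge2$. Take the balanced network $pA\to\emptyset$ with rate constant $\kappa$, $\mu_1=1$ and $\alpha^0\equiv1$. Let the walk of each node continue after the node has been removed. These walks are independent, and at every time their occupation numbers are independent Poisson variables of mean $N$.

Fix $t\le1$. Summed over all sets of $p$ walks, the expected time spent in a common region during $[0,2t]$ is $2t(K+1)^dN^p/p!$. By the strong Markov property and Lemma 1(2), a set that meets by time $t$ contributes on average at least

$$c\int_{K^{-2}}^t(K\sqrt u)^{-d(p-1)}du\ge c\,(N/\nu)^{p-1}$$

for large $K$, with $c$ independent of $t$. The expected number of sets that meet by time $t$ is thus at most $CtV\nu^{p-1}$.

Only members of such sets can be removed. We can therefore fix $t$, independently of $\kappa$, so that on average at most $V/8$ nodes are removed by time $t$. With probability at least $1/2-o(1)$, more than $2V/3$ nodes remain. However, (1) reduces to $\alpha'=-p\kappa\alpha^p$, which gives $\alpha(t)\le1/2$ for large $\kappa$. The PDE limit fails. ∎

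**Proof of Corollary 1.** The lower bound follows from Theorem 2. For the upper bound, apply Theorem 1 with $\varepsilon=1/2$ and $\rho=\rho_0$. For large $K$ we have $V\rho_0^d\ge\nu$, and $\log V=o(\nu)$. Finally, $\mathrm{err}_\rho\le1/2$ bounds the population by $\frac32N(K+1)^d<2V$. ∎
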